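\documentclass[11pt,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\M}{\mathsf{M}}
\newcommand{\adj}{\operatorname{adj}}
\begin{document}

\title{Efficient Computation of the Characteristic Polynomial from a Clique-Width Expression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
F\"urer computed the characteristic polynomial of an $n$-vertex threshold graph with $O(n\log^2 n)$ arithmetic operations. He asked for an extension to cographs and graphs of bounded clique-width, and for the removal of a factor $\log n$. We give the extension. For a graph given by a clique-width expression with a constant number of labels, $O(\M(n)\log n)$ ring operations suffice, where $\M(n)$ is the cost of polynomial multiplication. With the FFT, this is $O(n\log^2 n)$. If division with remainder also counts as one operation, we remove the factor $\log n$ as well. We then need $O(n\log n)$ operations on integers of $O(n)$ bits, which is the worst-case length of an output coefficient. This is new even for threshold graphs. The bit complexity is at most a constant times that of multiplying two $n^2$-bit integers. All algorithms are deterministic.

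\medskip
\noindent\textbf{Keywords:} Characteristic Polynomial, Threshold Graphs, Cographs, Clique-Width
\end{abstract}

\section{Introduction}

Let $G$ be a graph with $n\ge2$ vertices and adjacency matrix $A$. We want all coefficients of its characteristic polynomial $\chi(G,\lambda)=\det(\lambda I-A)$. For general graphs, they can be found in the time of matrix multiplication \cite{KG85,NP21}. For trees, $O(n\log^2 n)$ operations suffice \cite{Ftree}. For threshold graphs, the quadratic algorithm of Jacobs, Trevisan and Tura \cite{JTT14} was improved to $O(n\log^2 n)$ by F\"urer \cite{F15}. The journal version \cite{F17} is faster still when the defining sequence has few alternations.\footnote{The survey \cite[Theorem 3.5]{MMT26} quotes a linear bound without proof and attributes it to Jacobs and Trevisan. The bound in \cite{JTT14} is quadratic, and we know of no proof of a linear bound in the algebraic model.} For bounded clique-width, the diagonalization algorithm of F\"urer, Hoppen, Jacobs and Trevisan \cite{FHJT19} gives one value of $\chi$ in linear time, and hence the polynomial in quadratic time. We know of no earlier bound that is better for this class.

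Let $\M(n)$ bound the cost of multiplying polynomials of degree $n$, with $\M(n)/n$ nondecreasing. One can take $O(n\log n)$ if the ring supports the FFT, and $O(n\log n\log\log n)$ always \cite{CK91}. F\"urer's algorithm consists of $\log n$ rounds of cost $O(\M(n))$. The recent Fourier transforms in exact complex arithmetic \cite{OAIdft,YL26} therefore lower its cost to $O(n\log^{2-\delta}n)$ for a small $\delta>0$.

F\"urer asked whether a whole factor $\log n$ can be saved, and whether similar bounds hold for cographs or for bounded clique-width. We prove the following for every fixed $k$ and every graph given by a $k$-expression (defined below).
\begin{enumerate}
\item The characteristic polynomial can be computed with $O(\M(n)\log n)$ additions, subtractions and multiplications. This holds over every commutative ring, also with weights (Corollary~\ref{cor:alg}).
\item If integer division with remainder is allowed as well, then $O(n\log n)$ operations on $O(n)$-bit integers suffice. On integers of $O(n\log n)$ bits, $O(n\log^* n)$ operations suffice (Corollary~\ref{cor:int}).
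\item On a multitape Turing machine, the time is $O(\mu(n^2))$, where $\mu(m)$ is the time for multiplying $m$-bit integers (Theorem~\ref{thm:bit}). The bound in \cite{F15} for threshold graphs is $O(\mu(n^2\log n))$.
\end{enumerate}
In the first two results, the dependence on $k$ is polynomial. The first one answers F\"urer's second question in his own model. The second one answers his first question only for integer arithmetic with remainders. With ring or field operations alone, that question stays open. The limit on the length of the integers matters, because division with remainder is very powerful on long numbers \cite{LZ07}. For instance, one could read all coefficients off a single value of $\chi$ with $\Theta(n^2)$ bits. Our $O(n\log n)$ algorithm uses only the length that is needed anyway to write down one coefficient.

We use clique-width expressions \cite{CO00} in the form called \emph{slick} in \cite{FHJT19}. A \emph{$k$-expression} is a rooted tree in which every inner node has two children. A leaf is a vertex with a label from $[k]=\{1,\dots,k\}$. An inner node forms the disjoint union of the labeled graphs of its children. For each pair $(a,b)$ in a given subset of $[k]^2$, it joins all vertices labeled $a$ on the left to all vertices labeled $b$ on the right. Then it relabels each side by a given map $[k]\to[k]$. A classical expression with $k$ labels can be put into this form, in linear time for fixed $k$ \cite[Section 2]{FHJT19}. The graphs with a $1$-expression are the cographs. A threshold graph is built by adding isolated or dominating vertices one at a time, so its defining sequence is a $1$-expression in which every inner node has a leaf as a child. We always regard the expression as the input.

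Section~\ref{sec:rec} derives a recurrence for determinants along a weighted expression. Section~\ref{sec:alg} balances the expression and gives the algebraic algorithm. Section~\ref{sec:size} shows that the coefficients have only linear length. Sections~\ref{sec:int} and~\ref{sec:bit} use this to save the logarithmic factor, and Section~\ref{sec:open} lists open problems.

\section{The Determinant of a Weighted Expression Matrix}\label{sec:rec}

It is convenient to replace labels by vectors. Let $R$ be a commutative ring. A \emph{weighted $k$-expression} over $R$ is a binary tree as above with the following data. Each leaf $i$ has a weight $d_i\in R$ and a row vector $u_i\in R^{k}$. Each inner node $x$ has a $k\times k$ matrix $C_x$. Each node $y$ other than the root has a $k\times k$ matrix $P_y$.

Let $V_x$ be the set of leaves in the subtree of $x$, and call $n_x=|V_x|$ the \emph{size} of $x$. We define an $n_x\times n_x$ matrix $A_x$ and an $n_x\times k$ matrix $U_x$. For a leaf, $A_i=(d_i)$ and $U_i=u_i$. For a node $x$ with children $y$ and $z$,
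\begin{equation}\label{eq:def}
A_x=\begin{pmatrix}A_y&U_yC_xU_z^T\\ U_zC_x^TU_y^T&A_z\end{pmatrix},
\qquad
U_x=\begin{pmatrix}U_yP_y\\U_zP_z\end{pmatrix}.
\end{equation}
The matrix $A$ of the expression is the one at the root.

A $k$-expression of a graph is a special case. Here $d_i=0$, the vector $u_i$ is the unit vector of the label, $C_x$ is the $0/1$ matrix of the joined pairs, and $P_y$ is the matrix of the relabeling, with a single 1 in each row. The weighted threshold graph matrices of \cite{F15}, with arbitrary diagonal and off-diagonal entries $b_{\min(i,j)}$, are a special case with $k=1$.

A determinant alone does not carry enough information from a node to its parent. We therefore consider
\[
D_x=\det(I-tA_x),\qquad N_x=U_x^T\adj(I-tA_x)\,U_x .
\]
We call $D_x$ and the $k^2$ entries of $N_x$ the \emph{polynomials of $x$}. Their degree in $t$ is at most $n_x$. At the root, the coefficients of $D_x$ are those of $\det(\lambda I-A)$ in reverse order. Since $D_x(0)=1$, we can form the matrix of power series
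\[
H_x=N_x/D_x=U_x^T(I-tA_x)^{-1}U_x .
\]

The recurrence is an instance of the Woodbury identity. Let $x$ have children $y$ and $z$. Writing $\oplus$ for the block diagonal sum, put $B=A_y\oplus A_z$, $W=U_y\oplus U_z$, and
\[
H=H_y\oplus H_z,\quad
\hat C=\begin{pmatrix}0&C_x\\C_x^T&0\end{pmatrix},\quad
Q=\begin{pmatrix}P_y\\P_z\end{pmatrix},\quad
F=I-t\hat CH .
\]
Then $A_x=B+W\hat CW^T$, $U_x=WQ$, and $H=W^T(I-tB)^{-1}W$. Thus
\[
(I-tA_x)(I-tB)^{-1}=I-tW\hat CW^T(I-tB)^{-1}.
\]
Taking determinants and using $\det(I-XY)=\det(I-YX)$, we find $D_x=D_yD_z\det F$. If we multiply the displayed equation by $W$ from the right, its right side becomes $WF$. Hence
\[
(I-tA_x)^{-1}W=(I-tB)^{-1}WF^{-1},
\]
and so $H_x=Q^THF^{-1}Q$. We have shown the following.

\begin{theorem}\label{thm:rec}
At a leaf, $D_i=1-td_i$ and $N_i=u_i^Tu_i$. At an inner node $x$ with children $y$ and $z$,
\[
D_x=D_yD_z\det F,\qquad N_x=D_x\,Q^THF^{-1}Q,
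\]
where $H=(N_y/D_y)\oplus(N_z/D_z)$ and $F=I-t\hat CH$. \qed
\end{theorem}

For a cograph, with $C_x=(c)$ and $c\in\{0,1\}$, this reads
\[
D_x=D_yD_z-ct^2N_yN_z,\qquad N_x=N_yD_z+D_yN_z+2ctN_yN_z .
\]
In this case $H_x$ is the generating function of all walks, and we recover the classical formula for the characteristic polynomial of a join.

We will evaluate the recurrence in two different rings. Fix $\omega$ with $2<\omega\le3$ such that $k\times k$ matrices over any commutative ring can be multiplied with $O(k^\omega)$ operations.

\begin{corollary}\label{cor:step}
Let $\varphi$ be a homomorphism from $R[t]$ to a commutative ring $S$ such that $\tau=\varphi(t)$ is nilpotent. Given the images of $\hat C$, $Q$ and the polynomials of $y$ and $z$, the images of the polynomials of $x$ can be computed with $O(k^\omega)$ ring operations in $S$ and $O(k)$ inversions of elements of $1+\tau S$.
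\end{corollary}
\begin{proof}
As $\tau$ is nilpotent, $\varphi$ extends to power series, and Theorem~\ref{thm:rec} holds for the images. The images of $D_y$ and $D_z$ lie in $1+\tau S$. For $\det F$ and $F^{-1}$ we use Strassen's block elimination \cite{S69}, after padding $F$ with an identity matrix to make its order a power of 2. If a matrix with four blocks $F_{ab}$ is congruent to $I$ modulo $\tau$, then so are $F_{11}$ and $F_{22}-F_{21}F_{11}^{-1}F_{12}$. Its determinant and inverse follow from those of these two matrices by a constant number of matrix products and sums. This recursion costs $O(k^\omega)$ and ends in $O(k)$ scalars from $1+\tau S$. \qed
\end{proof}

\section{Computation of the Characteristic Polynomial}\label{sec:alg}

On a deep tree, such as that of a threshold graph, the sizes $n_x$ add up to $\Theta(n^2)$. So we first change the tree. Call a binary tree \emph{balanced} if $n_v\le\frac23n_x$ whenever $v$ is five levels below $x$.

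\begin{lemma}\label{lem:count}
In a balanced tree with $s\ge 2$ leaves, the nodes $v$ with $\sigma/2<n_v\le\sigma$ have total size at most $10s$. In particular, there are at most $20s/\sigma$ of them. Summed over all nodes, $\sum_v n_v=O(s\log s)$ and $\sum_v\log n_v=O(s)$.
\end{lemma}
\begin{proof}
Since $(2/3)^2<1/2$, a path from the root to a leaf contains at most 10 such nodes. So each leaf is counted at most 10 times. The last two claims follow by summing over $\sigma=1,2,4,\dots$. \qed
\end{proof}

Balancing by cutting a tree into subtrees with one hole goes back to Brent \cite{B74}. Courcelle and Kant\'e \cite{CK07} showed that doubling the width suffices to balance rank decompositions. We need a weighted version that runs in linear time and controls the sizes, so we give a full proof.

\begin{theorem}\label{thm:bal}
A weighted $k$-expression can be transformed in $O(k^\omega n)$ steps into a balanced weighted $2k$-expression for the same matrix. If the input is a $k$-expression of a graph, then all data and all matrices $A_x$, $U_x$ of the new expression have entries in $\{0,1\}$.
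\end{theorem}
\begin{proof}
Nodes in this proof are nodes of the given tree, unless they are called new.

\emph{Two vectors for each leaf.}
If $y$ is in the subtree of $x$, let $P_{yx}$ be the product of the matrices $P_v$ along the path from $y$ up to $x$, including $y$ and excluding $x$. Thus $P_{xx}=I$. For $i\in V_x$, row $i$ of $U_x$ is $g_i^x=u_iP_{ix}$. For the two children $a,b$ of a node $v$, let $C_{ab}$ be $C_v$ if $a$ is the left child, and $C_v^T$ otherwise. For a leaf $i\notin V_y$, let $a$ and $b$ be the siblings whose subtrees contain $i$ and $y$ respectively, and put $h_i^y=g_i^aC_{ab}P_{yb}^T$. By (\ref{eq:def}),
\begin{equation}\label{eq:cross}
A_{ij}=h_i^y\,(g_j^y)^T\qquad(i\notin V_y,\ j\in V_y).
\end{equation}
For $y$ in the subtree of $x$, the definitions give
\begin{equation}\label{eq:move}
g_j^x=g_j^yP_{yx}\quad(j\in V_y),\qquad
h_i^y=h_i^xP_{yx}^T\quad(i\notin V_x).
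\end{equation}
We also allow $y=\bot$, with $V_\bot=\emptyset$, $h_i^\bot=0$ and $P_{\bot x}=0$.

\emph{Pieces.}
At each inner node, call one child of largest size \emph{heavy}. A \emph{piece} is a pair $(x,y)$, where $y$ is $\bot$ or a proper descendant of $x$ on the path of heavy children from $x$. It stands for the principal submatrix of $A$ on $V_x\setminus V_y$, together with the matrix whose rows are $(g_i^x,h_i^y)$ for $i\in V_x\setminus V_y$. These will be the two matrices of a new node. The new root is $(x,\bot)$, where $x$ is the old root. We use two operations.

We \emph{cut} $(x,y)$ at a node $z$ of the heavy path, strictly below $x$ and, if $y\neq\bot$, strictly above $y$. This gives it the children $(x,z)$ and $(z,y)$. By (\ref{eq:cross}) and (\ref{eq:move}), equation (\ref{eq:def}) holds for the new nodes if the parent gets the $C$-matrix $\left(\begin{smallmatrix}0&0\\I&0\end{smallmatrix}\right)$, and the children get the $P$-matrices $I\oplus P_{yz}^T$ and $P_{zx}\oplus I$.

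If $y$ is a child of $x$ with sibling $a$, we \emph{replace} $(x,y)$ by $(a,\bot)$. The set of leaves is unchanged, and
\[
(g_i^x,h_i^y)=(g_i^a,0)\,T,\qquad T=\begin{pmatrix}P_a&C_{ay}\\0&0\end{pmatrix}.
\]
So it suffices to multiply the $P$-matrix of this new node by $T$ from the left. After at most one replacement, a piece of size 1 has the form $(i,\bot)$ for a leaf $i$. It becomes a new leaf with data $d_i$ and $(u_i,0)$.

\emph{Choice of the cuts.}
A piece $(x,y)$ of size $s\ge2$ is treated in one \emph{round} as follows.
\begin{enumerate}
\item[(a)] If $y=\bot$, cut at the first node $z$ of the heavy path with $n_z\le2s/3$. The parent of $z$ has size more than $2s/3$, so $n_z>s/3$. Both parts have size at most $2s/3$.
\item[(b)] Otherwise, let $x=x_0,\dots,x_m=y$ be the path, and let $j$ be minimal with $n_x-n_{x_j}>s/2$. Cut at $x_{j-1}$ if $j>1$. Then cut $(x_{j-1},y)$ at $x_j$ if $j<m$. The parts $(x,x_{j-1})$ and $(x_j,y)$, if present, have size at most $s/2$. Replace the remaining part $(x_{j-1},x_j)$, and cut it as in (a) unless it has size 1.
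\end{enumerate}
A round creates at most three levels and ends in pieces of size at most $2s/3$, on which we recurse. A downward path of five steps in the new tree meets the start of a round within two steps, and so it traverses that whole round. Hence the new tree is balanced.

\emph{Cost.}
Store each maximal heavy path in an array, together with the sizes of its nodes. The part of the path belonging to a piece of size $s$ has at most $s+1$ nodes. So binary search finds the cuts of a round in $O(\log s)$ steps, which is $O(n)$ in total by Lemma~\ref{lem:count}. Next compute $P_{yx}$ for all pieces $(x,y)$, bottom-up in the new tree. It is $0$ if $y=\bot$, it is $P_y$ for a piece that is replaced, and it is $P_{yz}P_{zx}$ for a piece that is cut at $z$. All new data then follow with a constant number of matrix products per node.

Finally, let the input be a $k$-expression of a graph. For $y\ne\bot$, the matrix $P_{yx}$ is the matrix of a map $[k]\to[k]$. So the $g_i^x$ are unit vectors, and multiplication by $P_{yx}^T$ from the right only selects columns. Thus the $h_i^y$ and all new matrices have entries in $\{0,1\}$. \qed
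\end{proof}

\begin{corollary}\label{cor:alg}
Given a weighted $k$-expression with $n$ leaves over a commutative ring, the characteristic polynomial of its matrix can be computed in $O(k^\omega\M(n)\log n)$ steps, without divisions in the ring. In particular, $O(n\log^2 n)$ operations over $\mathbb C$ suffice for a graph given by a $k$-expression with fixed $k$.
\end{corollary}
\begin{proof}
Balance the expression and process it bottom-up. At a node $x$, apply Corollary~\ref{cor:step} with $S=R[t]/(t^{n_x+1})$. The polynomials of $x$ have degree at most $n_x$, so they are obtained exactly. A product in $S$ costs $\M(n_x)$. An element with constant term 1 is inverted by Newton iteration with $O(\M(n_x))$ operations and no division. By Lemma~\ref{lem:count},
\[
\sum_x\M(n_x)\le\frac{\M(n)}{n}\sum_xn_x=O(\M(n)\log n),
\]
which gives the bound. \qed
\end{proof}

\section{The Length of the Coefficients}\label{sec:size}

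From now on, $G$ is a graph given by a $k$-expression, $R=\mathbb Z$, and all nodes belong to the balanced $2k$-expression of Theorem~\ref{thm:bal}. For general graphs, a coefficient of $\chi$ can have $\Theta(n\log n)$ bits. Here the coefficients are shorter, because the eigenvalues decay quickly.

Fix a node $x$ of size $s$ and real numbers $\theta\ge1$ and $\sigma=9\sqrt k\,\theta$. Write $A_x=B+E$, where $B$ is the block diagonal sum of the matrices $A_v$ over the maximal nodes $v$ of size at most $\sigma$ in the subtree of $x$. Then $E$ is the sum of the off-diagonal parts in (\ref{eq:def}) over the nodes of size more than $\sigma$. Each part has rank at most $4k$. By Lemma~\ref{lem:count}, there are at most $\sum_{j\ge1}20s/(2^j\sigma)=20s/\sigma$ parts. So $E$ has rank at most $80ks/\sigma$.

The symmetric $0/1$ matrix $B$ contains at most $s\sigma$ ones. This bounds the sum of the squares of its eigenvalues, so at most $s\sigma/\theta^2$ of them exceed $\theta$ in absolute value. Intersect the kernel of $E$ with the sum of the eigenspaces of the remaining eigenvalues of $B$. On this subspace, $\|A_x\xi\|\le\theta\|\xi\|$. Its codimension is at most
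\[
\frac{80ks}{\sigma}+\frac{s\sigma}{\theta^2}<\frac{18\sqrt k\,s}{\theta}.
\]
Hence fewer than $18\sqrt k\,s/\theta$ eigenvalues of $A_x$ exceed $\theta$ in absolute value. Choosing $\theta=18\sqrt k\,s/j$, we obtain the following.

\begin{theorem}\label{thm:decay}
The eigenvalues of $A_x$, ordered by decreasing absolute value, satisfy $|\lambda_j|\le18\sqrt k\,n_x/j$ for $j=1,\dots,n_x$. \qed
\end{theorem}

\begin{corollary}\label{cor:size}
If $G$ has a $k$-expression, then the coefficients of $\chi(G,\lambda)$ have absolute value at most $(52\sqrt k)^n$. The coefficients of the polynomials of a node $x$ have absolute value at most $(104\sqrt k)^{n_x}$.
\end{corollary}
\begin{proof}
With $s=n_x$, Theorem~\ref{thm:decay} gives
\[
\Pi:=\prod_{j=1}^s(1+|\lambda_j|)\le(19\sqrt k)^s\,\frac{s^s}{s!}\le(52\sqrt k)^s .
\]
Let $t$ be complex with $|t|=1$. Diagonalizing $A_x$ orthogonally shows that both $|D_x(t)|$ and the operator norm of $\adj(I-tA_x)$ are at most $\Pi$. The columns of $U_x$ have norm at most $\sqrt s$. So the entries of $N_x(t)$ are bounded by $s\Pi\le2^s\Pi$. A coefficient of a polynomial is bounded by the maximum absolute value of the polynomial on the unit circle. \qed
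\end{proof}

The first bound is tight up to the constant 52. For a prime $k\equiv1\pmod4$, a disjoint union of Paley graphs on $k$ vertices has a $k$-expression and a determinant of absolute value at least $(\sqrt{k-1}/2)^n$.

Linear length already occurs for threshold graphs. The coefficient of $\lambda^{n-j}$ in $\chi(K_n,\lambda)=(\lambda-n+1)(\lambda+1)^{n-1}$ is $(1-j)\binom nj$, so the output has $\Theta(n^2)$ bits. In \cite[Section 4]{F15}, $K_n$ is said to have a coefficient of size about $n!/e$. That number is the permanent of its adjacency matrix, while the determinant is $\pm(n-1)$.

\section{Saving a Logarithmic Factor with Integer Arithmetic}\label{sec:int}

In this section, a step is an addition, subtraction, multiplication, division with remainder, or comparison of integers on a random access machine. The length of the integers will be bounded explicitly.

At a small node, the coefficients are much shorter than the final ones, so many of them fit into one number. We represent a polynomial by its value at a power of 2. This encoding is due to Kronecker (see \cite{Sch82}), and \cite{F15} uses it in the bit model. Encoding and decoding at every node would take $\Theta(n\log n)$ steps by itself. We therefore keep the encoding fixed over long phases.

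Let $\bar n$ and $\beta$ be the least powers of 2 with $\bar n\ge n$ and $\beta\ge8+\log_2k$. Define $e_0=0$ and $e_{j+1}=2^{e_j}$. A node $x$ is in \emph{phase} $j$ if
\[
\bar n\,4^{-e_{j+1}}<n_x\le\bar n\,4^{-e_j}.
\]
Only $O(\log^*n)$ phases are nonempty. For $x$ in phase $j$, put
\[
\ell_x=\beta\bar n\,4^{-e_j},\qquad L_x=\ell_x(n_x+1).
\]
Then $\ell_x$ is a power of 2 with $\ell_x\ge\beta n_x$. By Corollary~\ref{cor:size}, every polynomial $f$ of $x$ has coefficients of absolute value less than $2^{\ell_x-1}$. So they are the signed digits of $f(2^{\ell_x})$ in base $2^{\ell_x}$, and $|f(2^{\ell_x})|<2^{L_x-1}$.

The algorithm computes the integers $f(2^{\ell_x})$ bottom-up. At a leaf they are 0 or 1. At an inner node $x$, it does the following.
\begin{enumerate}
\item If a child $y$ is in a different phase than $x$, it \emph{converts} $y$. That is, it decodes each $f(2^{\ell_y})$ into coefficients and forms $f(2^{\ell_x})$.
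\item It applies Corollary~\ref{cor:step} with $S=\mathbb Z/2^{L_x}\mathbb Z$ and $\varphi(t)=2^{\ell_x}$.
\item It replaces each result by its representative of least absolute value.
\end{enumerate}
At the root, it decodes $D_x$. The algorithm is correct because $\varphi(t)$ is nilpotent and $|f(2^{\ell_x})|<2^{L_x-1}$. The power series $H$ and $F^{-1}$ may have much longer coefficients. This does no harm, as $\varphi$ is a homomorphism and these series are never decoded.

\begin{lemma}\label{lem:phase}
We have $\sum_xL_x=O(\beta n^2)$. The converted nodes have total size $O(n\log^*n)$.
\end{lemma}
\begin{proof}
The sizes in phase $j$ are covered by $2e_{j+1}=2\cdot2^{e_j}$ intervals $(\sigma/2,\sigma]$. By Lemma~\ref{lem:count}, they add up to at most $20n\,2^{e_j}$. As $L_x\le2\ell_xn_x$ and $e_j\ge j$,
\[
\sum_xL_x\le40\beta n\bar n\sum_{j\ge0}2^{-e_j}\le80\beta n\bar n .
\]
A converted node has no proper ancestor in its own phase. So the converted nodes of one phase have disjoint sets of leaves. \qed
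\end{proof}

\begin{theorem}\label{thm:int}
Let $G$ be given by a $k$-expression, and let $1\le p\le\log_2n$. With division with remainder, $\chi(G,\lambda)$ can be computed in
\[
O\!\left(k^\omega\,\frac{n\log n}{p}+k^2\,n\log^*n\right)
\]
steps on integers of $O(p\,n\log 2k)$ bits.
\end{theorem}
\begin{proof}
We may assume that $p$ is a power of 2. Let $w=p\beta\bar n$. Then $w\ge8n$, and every $\ell_x$ divides $w$. We store a long integer as a sign and an array of digits in base $2^w$, called \emph{words}. The numbers $2^{2^i}$ with $2^i\le4w$ are computed beforehand by $O(\log w)$ squarings. Balancing takes $O(k^\omega n)$ steps. Its matrix products have entries in $\{0,1\}$, so they can be computed modulo 2.

Two integers of $m\le w$ words can be multiplied in $O(m\log2m)$ steps by one level of the Sch\"onhage--Strassen method \cite{SS71}. Indeed, let $r$ be the power of 2 with $2m\le r<4m$. Modulo $2^{4w}+1$, the number $r$ is invertible, and $\zeta=2^{8w/r}$ satisfies $\zeta^{r/2}=-1$. So the FFT with root $\zeta$ gives the convolution of the two arrays modulo $2^{4w}+1$ with $O(r\log r)$ operations on $O(w)$-bit integers. The entries of the convolution are less than $m2^{2w}\le2^{4w}$, so they are found exactly. One pass propagates the carries.

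Consider an inner node $x$. An element of $S$ has $m_x=\lceil L_x/w\rceil\le n_x+1$ words. To reduce modulo $2^{L_x}$, we drop words and, if $w$ does not divide $L_x$, take one remainder modulo $2^{L_x\bmod w}$. This modulus is a power of $2^{\ell_x}$ with exponent at most $n_x+1$, and is found in $O(\log n_x)$ steps.

To invert an element $a\equiv1\pmod{2^{\ell_x}}$, start with $v=1$. Then apply $v\leftarrow v(2-av)$ modulo $2^{2^i\ell_x}$ for $i=1,\dots,\lceil\log_2(n_x+1)\rceil$. Each iteration squares $1-av$, so the final $v$ is the inverse. The lengths double and stay within $2m_x\le w$ words. Hence every ring operation or inversion in Corollary~\ref{cor:step} takes
\[
O(m_x\log2m_x+\log n_x)
\]
steps.

We sum this over all nodes. The terms $\log n_x$ contribute $O(n)$ by Lemma~\ref{lem:count}, and so do the terms $m_x\log 2m_x$ with $m_x=1$. All other nodes have $m_x\le2L_x/w$. By Lemma~\ref{lem:phase}, they contribute $O((\beta n^2/w)\log n)=O((n/p)\log n)$. Since $p\le\log_2n$, parts 2 and 3 of the algorithm take $O(k^\omega(n/p)\log n)$ steps in total.

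It remains to count the conversions. To decode $f(2^{\ell_y})$, take its nonnegative residue modulo $2^{L_y}$. As $\ell_y$ divides $w$, its $n_y+1$ digits in base $2^{\ell_y}$ are split off the words with one division each. Going upward, add the incoming carry to each digit. If the sum is at least $2^{\ell_y-1}$, subtract $2^{\ell_y}$ and carry 1. This gives the coefficients of $f$ in $O(n_y)$ steps. Encoding is the reverse process with $\ell_x$ in place of $\ell_y$. A node has $O(k^2)$ polynomials, so by Lemma~\ref{lem:phase} all conversions and the final decoding take $O(k^2n\log^*n)$ steps. \qed
\end{proof}

The choices $p=1$ and $p=\log_2n$ give the bounds stated in the introduction.

\begin{corollary}\label{cor:int}
Let $G$ be a threshold graph given by its defining sequence, or any graph given by a $k$-expression with fixed $k$. With division with remainder, $\chi(G,\lambda)$ can be computed in $O(n\log n)$ steps on integers of $O(n)$ bits, and in $O(n\log^*n)$ steps on integers of $O(n\log n)$ bits. \qed
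\end{corollary}

\section{Complexity in the Bit Model}\label{sec:bit}

The same algorithm is efficient when every bit is paid for. Let $\mu(m)$ bound the time for multiplying $m$-bit integers on a multitape Turing machine. We make the usual assumptions that $\mu(m)/m$ is nondecreasing and $\mu(2m)=O(\mu(m))$.

\begin{theorem}\label{thm:bit}
For fixed $k$, a multitape Turing machine can compute $\chi(G,\lambda)$ from a $k$-expression of $G$ in time $O(\mu(n^2))$.
\end{theorem}
\begin{proof}
Write the expression with parentheses, and annotate its nodes with their sizes. A round of Theorem~\ref{thm:bal} on a piece of size $s$ is done by scanning and copying the text of this piece, in time $s\log^{O(1)}n$. So the balanced expression is found in time $n\log^{O(1)}n$.

Now run the algorithm of Section~\ref{sec:int} in postorder, with the binary numbers $f(2^{\ell_x})$ on a stack. At a node $x$, moving the data and converting the children take time $O(L_x)+\log^{O(1)}n$. The constantly many products and Newton iterations take time $O(\mu(L_x))$. By Lemma~\ref{lem:phase}, $\sum_x\mu(L_x)\le\mu(\sum_xL_x)=O(\mu(n^2))$. \qed
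\end{proof}

With the multiplication algorithm of Harvey and van der Hoeven \cite{HH21}, the time is $O(n^2\log n)$. The bound $\mu(m)=O(m\log^{1-\kappa}m)$ of the preprint \cite{OAImul}, for a small $\kappa>0$, gives $O(n^2\log^{1-\kappa}n)$. The output alone can require $\Omega(n^2)$ bits. For threshold graphs, the saving over \cite{F15} in this model comes only from the shorter coefficients, whose length can also be read off the recurrence used there. For larger classes, it rests on Theorems~\ref{thm:bal} and~\ref{thm:decay}.

\section{Open Problems}\label{sec:open}

We do not know whether $O(n\log n)$ ring or field operations suffice for threshold graphs. Weighted $1$-expressions include all diagonal matrices. For them, such a bound would give the elementary symmetric functions of $n$ variables in $O(n\log n)$ operations, matching Strassen's lower bound \cite{S73}. With division with remainder, one may ask whether $O(n)$ steps on $O(n)$-bit integers suffice. Finally, interval graphs and permutation graphs are perfect graphs with short descriptions but unbounded clique-width. Can their characteristic polynomials be computed with an almost linear number of arithmetic operations?

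\begin{thebibliography}{99}

\bibitem{B74} Brent, R.P.: The parallel evaluation of general arithmetic expressions. J. ACM 21, 201--206 (1974)

\bibitem{CK91} Cantor, D.G., Kaltofen, E.: On fast multiplication of polynomials over arbitrary algebras. Acta Inform. 28, 693--701 (1991)

\bibitem{CK07} Courcelle, B., Kant\'e, M.M.: Graph operations characterizing rank-width and balanced graph expressions. In: WG 2007. LNCS 4769, pp. 66--75 (2007)

\bibitem{CO00} Courcelle, B., Olariu, S.: Upper bounds to the clique width of graphs. Discrete Appl. Math. 101, 77--114 (2000)

\bibitem{Ftree} F\"urer, M.: Efficient computation of the characteristic polynomial of a tree and related tasks. Algorithmica 68, 626--642 (2014)

\bibitem{F15} F\"urer, M.: Efficient computation of the characteristic polynomial of a threshold graph. arXiv:1503.00617 (2015)

\bibitem{F17} F\"urer, M.: Efficient computation of the characteristic polynomial of a threshold graph. Theoret. Comput. Sci. 657, 3--10 (2017)

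\bibitem{FHJT19} F\"urer, M., Hoppen, C., Jacobs, D.P., Trevisan, V.: Eigenvalue location in graphs of small clique-width. Linear Algebra Appl. 560, 56--85 (2019). arXiv:1710.09510

\bibitem{HH21} Harvey, D., van der Hoeven, J.: Integer multiplication in time $O(n\log n)$. Ann. of Math. 193, 563--617 (2021)

\bibitem{JTT14} Jacobs, D.P., Trevisan, V., Tura, F.: Computing the characteristic polynomial of threshold graphs. J. Graph Algorithms Appl. 18, 709--719 (2014)

\bibitem{KG85} Keller-Gehrig, W.: Fast algorithms for the characteristic polynomial. Theoret. Comput. Sci. 36, 309--317 (1985)

\bibitem{LZ07} L\"urwer-Br\"uggemeier, K., Ziegler, M.: On faster integer calculations using non-arithmetic primitives. arXiv:0709.0624 (2007)

\bibitem{MMT26} Manna, P., Mandal, S., Tura, F.C.: The spectral theory of threshold graphs: a survey. arXiv:2610.22838 (2026)

\bibitem{NP21} Neiger, V., Pernet, C.: Deterministic computation of the characteristic polynomial in the time of matrix multiplication. J. Complexity 67 (2021). arXiv:2010.04662

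\bibitem{OAIdft} OpenAI: An explicit power saving for the exact discrete Fourier transform. Preprint, github.com/openai/math (2026)

\bibitem{OAImul} OpenAI: Integer multiplication below $n\log n$. Preprint, github.com/openai/math (2026)

\bibitem{Sch82} Sch\"onhage, A.: Asymptotically fast algorithms for the numerical multiplication and division of polynomials with complex coefficients. In: EUROCAM 1982. LNCS 144, pp. 3--15 (1982)

\bibitem{SS71} Sch\"onhage, A., Strassen, V.: Schnelle Multiplikation gro{\ss}er Zahlen. Computing 7, 281--292 (1971)

\bibitem{S69} Strassen, V.: Gaussian elimination is not optimal. Numer. Math. 13, 354--356 (1969)

\bibitem{S73} Strassen, V.: Die Berechnungskomplexit\"at von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten. Numer. Math. 20, 238--251 (1973)

\bibitem{YL26} Yao, Z., Liu, S.: A numerical refinement of an exact discrete Fourier transform bound. arXiv:2611.01257 (2026)

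\end{thebibliography}

\end{document}
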